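# Iterated Overparameterized Sigmoid Autoencoders Can Simulate Any Flow While Storing Every Training Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide sigmoid autoencoders store training examples of large norm as attractors, with Jacobian norm close to 1/2. We show that this local guarantee cannot be improved to a convergence theorem like that of Hopfield networks, because it is compatible with every smooth flow. Given a flow and a depth, we perturb an orthogonal training set by an arbitrarily small relative amount. With high probability over the initialization, every example is still an attractor with Jacobian norm close to 1/2. Yet nearly all inputs, and nearly all noisy copies of the examples, enter a region where the iterated network performs Euler steps of the given flow forever. In particular, training on reconstruction alone can produce perpetual rotation or chaos.

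## 1. Introduction

A Hopfield network offers two guarantees (Hopfield, 1982). Locally, its memories are attractors. Globally, an energy function forces every trajectory to reach a fixed point, even if that point is spurious. Radhakrishnan et al. (2020) discovered that overparameterized autoencoders also store their training examples as attractors. Jiang & Pehlevan (2020) explained this for sigmoid networks in the Neural Tangent Kernel (NTK) limit. As the norm of the examples grows, the kernel matrix approaches a multiple of the identity, and the Jacobian norm at each example is asymptotically at most 1/2. Part of their motivation was the reported absence of spurious attractors.

We ask how much of the global guarantee holds in this regime. There is a reason to expect a positive answer. If the kernel matrix is replaced by a multiple of the identity, the limiting dynamics away from the examples has an energy function (Remark 1). We show that the neglected off-diagonal entries, however small, can encode an arbitrary vector field.

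Our results hold at every fixed depth:

- We reduce an autoencoder trained on many nearly orthogonal examples of large norm to an explicit finite-dimensional map (Proposition 1).
- We prove **universality**. Any smooth flow can be implanted by a small perturbation of the training set, while every example remains an attractor with Jacobian norm near 1/2. The flow captures all but an arbitrarily small fraction of inputs (Theorem 1).
- We deduce that a trained autoencoder can have **no energy function**, and that most of its orbits can be **chaotic** (Corollaries 1 and 2).

The training sets meet the data assumptions of Jiang & Pehlevan: the examples have equal norms and are linearly independent. They are chosen without looking at the initialization.

## 2. Related Work

**Attractors of Autoencoders:** The closest work is Jiang & Pehlevan (2020). The linear growth of the kernel diagonal and the constant 1/2 are theirs, derived for two layers with an erf approximation of the sigmoid. Radhakrishnan et al. (2020) found spurious fixed points in some experiments and none in others. They also obtained limit cycles, by changing the loss so that each example is mapped to the next. Later work treats basins of narrow networks (Beise & Dias Da Cruz, 2020), fixed points of untrained autoencoders (Berlyand et al., 2026), and the iteration of trained ones in experiments (Weinmann & Klopotek, 2026). We know of no earlier universality theorem for networks trained only to reconstruct their inputs.

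**Energy Functions:** Autoencoders with one hidden layer and tied weights have a potential (Kamyshanska & Memisevic, 2013), and optimal denoising autoencoders approximate a gradient field at small noise (Alain & Bengio, 2014). Im et al. (2016) give evidence that training makes untied autoencoders nearly conservative, especially near the data. In our examples the Jacobians at the data are nearly symmetric, but no global energy exists.

**Universal Dynamics:** Smale (1976) placed arbitrary dynamics on an attracting hypersurface of a competitive system, and our construction has the same shape. Universality is also known for recurrent networks (Funahashi & Nakamura, 1993) and, for a large class of flows, for potential wells (Tao, 2017). In those works the equations or weights are chosen directly. Here training determines the weights, and we choose only the points that must be fixed.

Two of our ingredients have known counterparts. A spike on the kernel diagonal acts as a ridge penalty (Haas et al., 2023). Producing a force from the covariance of mean-zero fluctuations parallels the Reynolds stress in convex integration (De Lellis & Székelyhidi, 2013).

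## 3. Preliminaries

### 3.1 Neural Networks and the Neural Tangent Kernel

We use the model of Jiang & Pehlevan (2020): a bias-free network of depth $L\ge2$, with input dimension $d$ and activation $\sigma(u)=1/(1+e^{-u})$. Its kernels start from $\Sigma^{(1)}(x,x')=\Theta^{(1)}(x,x')=x\cdot x'/d$ and satisfy

$$\Sigma^{(\ell+1)}=\mathbb E\,\sigma(g(x))\sigma(g(x')),\qquad \dot\Sigma^{(\ell+1)}=\mathbb E\,\sigma'(g(x))\sigma'(g(x')),$$

$$\Theta^{(\ell+1)}=\Theta^{(\ell)}\dot\Sigma^{(\ell+1)}+\Sigma^{(\ell+1)},$$

where $g$ is a centered Gaussian field with covariance $\Sigma^{(\ell)}$. Write $\Theta=\Theta^{(L)}$. The initial network $f_0$ has $d$ independent centered Gaussian coordinates, each with covariance $\Sigma^{(L)}$.

Let $X=[x_1,\dots,x_n]$ contain examples of norm $r$, and put $s=r/\sqrt d$. At infinite width, gradient flow on the reconstruction loss gives (Jacot et al., 2018)

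$$f(x)=(X-f_0(X))K^{-1}k_x+f_0(x),\qquad K_{ij}=\Theta(x_i,x_j),\quad (k_x)_i=\Theta(x_i,x).\tag{1}$$

All our results concern the map (1). It fixes every $x_i$.

### 3.2 Iterative Maps, Attractors and Energy

Write $J=Df$, and let $f^k$ be the $k$-th iterate. We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. If $\|J(x_i)\|<1$, then $x_i$ is an attractor. An *energy function* is a continuous $\mathcal E$ such that $\mathcal E(f(x))<\mathcal E(x)$ whenever $f(x)\ne x$.

We measure errors on a set $A\subset\mathbb R^d$ in the scale-invariant $C^1$ norm

$$\|h\|_A=\sup_{x\in A}\big(|h(x)|+|x|\,\|Dh(x)\|\big).$$

## 4. Theoretical Results

We first describe the trained network away from its examples. We then choose the examples so that this description contains a prescribed flow.

### 4.1 The Kernel and the Initialization at Large Input Norm

The kernel is a function of $a=|x|/\sqrt d$, $b=|x'|/\sqrt d$ and $\rho=\cos(x,x')$ alone. Let $\Delta(a)=\Theta(x,x)$.

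**Lemma 1.** *There are $\kappa>0$ and a power series $\psi(\rho)=\sum_j\psi_j\rho^j$ converging on $(-1,1)$, both depending only on $L$, such that:*

*(a) $\Delta(a)/a\to\kappa$ and $\Delta'(a)\to\kappa$ as $a\to\infty$.*

*(b) As $a,b\to\infty$, we have $\Theta\to\psi(\rho)$, $\partial_\rho\Theta\to\psi'(\rho)$ and $b\,\partial_b\Theta\to0$, uniformly for $\rho$ in compact subsets of $(-1,1)$.*

*(c) All $\psi_j$ are nonnegative, and $\psi_j>0$ if $j=0$ or $j$ is odd.*

**Lemma 2.** *Let $0<c<1$ and $A=\{cr\le|x|\le r/c\}$. For all $d,s\ge2$,*

$$\mathbb E\|f_0/r\|_A\le C_{c,L}\sqrt{(\log s)/s}.$$

*Proof.* See Appendix A.

### 4.2 Training with Nearly Orthogonal Examples

Fix a finite-dimensional Euclidean space $\mathcal Y$ and a probability measure $\nu$ on its closed ball of radius $1/4$. Put $M=\psi(1/2)+\psi'(1/2)$ and fix $0<\eta\le1/(2M)$. With $\xi_1,\xi_2,\dots$ independent of law $\nu$, define for $|y|<2$

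$$F(y)=\sum_{j\ge1}(-1)^{j-1}\eta^j\,\mathbb E\big[\psi(y\cdot\xi_1)\psi(\xi_1\cdot\xi_2)\cdots\psi(\xi_{j-1}\cdot\xi_j)\,\xi_j\big].\tag{2}$$

This is the Neumann series for ridge regression of the identity map with kernel $\psi$.

Fix a sequence $y_1,y_2,\dots$ in the support of $\nu$ whose empirical measures converge weakly to $\nu$. Almost every i.i.d. sample is such a sequence. Let $e_1,\dots,e_n\in\mathbb R^d$ be orthonormal, with $d\ge n+\dim\mathcal Y$. Embed $\mathcal Y$ in their orthogonal complement, and let $P$ be the projection onto it. We train on

$$x_i=r\Big(y_i+\sqrt{1-|y_i|^2}\,e_i\Big),\qquad r=\frac{n\sqrt d}{\kappa\eta}.\tag{3}$$

Put $y(x)=Px/|x|$ and

$$\mathcal G_c=\{x:\ cr\le|x|\le r/c,\ \ |\cos(x,x_i)|\le1-c\text{ for all }i\}.$$

**Proposition 1.** *Fix $0<c\le1/2$. As $n\to\infty$, with errors tending to zero in probability uniformly in $d$:*

*(a) Both $\|K/\Delta(s)-I\|$ and $\max_i\|J(x_i)-x_ix_i^T/(2r^2)\|$ are at most $\eta M+o(1)$.*

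*(b) $\|f/r-F\circ y\|_{\mathcal G_c}=o(1)$.*

*Proof.* See Appendix B.

**Remark 1.** Replacing $K$ by $\Delta(s)I$ keeps only the first term of (2). That term is $\eta\nabla\Phi$, where $\Phi(y)=\mathbb E\int_0^{y\cdot\xi_1}\psi$. If $\nu$ is supported near the origin, $\Phi$ is convex on the unit ball. For a unit vector $y$ and the next direction $y^+=\nabla\Phi(y)/|\nabla\Phi(y)|$, convexity gives

$$\Phi(y^+)-\Phi(y)\ge\tfrac12|\nabla\Phi(y)|\,|y^+-y|^2,$$

as in the generalized power method (Journée et al., 2010). So $-\Phi$ is an energy for the truncated map, and recurrent motion must come from the later terms.

### 4.3 Encoding a Vector Field in the Data

Let $\mathcal Y=E\oplus H$, where $E$ and $H$ are copies of $\mathbb R^m$ and $m\ge2$. Subscripts $E,H$ denote components, and $P_E$ is the projection onto $E$. Let $\mathbb S$ be the unit sphere of $E$, and let $V$ be a $C^1$ tangent vector field on $\mathbb S$ that is *odd*: $V(-\theta)=-V(\theta)$.

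Odd fields contain all smooth flows on closed manifolds. Indeed, one can embed the manifold in an open hemisphere, extend its field so that the manifold attracts a neighborhood, cut the field off, and extend it by oddness.

We make the $E$-component of the data rotation invariant, so that the energy of Remark 1 is constant on $\mathbb S$. The $H$-component is a much smaller fluctuation with conditional mean zero. Inputs in $E$ are orthogonal to it, but it changes the off-diagonal entries of $K$. We encode $V$ in its conditional covariance.

**Proposition 2.** *Fix $V$, a point $\theta_*\in\mathbb S$ and $0<\varepsilon<1/4$. There is $t\in(0,1)$ such that, for every sufficiently small $\eta>0$, there are $\lambda,\tau\in(0,\varepsilon)$ and a probability measure $\nu$ supported in $\{|y|\le\varepsilon/2,\ |y_E|\ge t/4\}$ for which the following hold on the closed unit ball.*

*(a) $F_E$ is even in $y_H$, and $F_H$ is odd in $y_H$.*

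*(b) $\|DF-\lambda P_E\|\le\varepsilon\lambda/8$ and $|F_E(0,y_H)|\le\varepsilon^2t\lambda/100$.*

*(c) The map $G=F_E/|F_E|$ satisfies $G(\theta)=\theta+\tau(V(\theta)+h(\theta))$ on $\mathbb S$, where $\sup_{\mathbb S}(|h|+\|Dh\|)\le\varepsilon/2$.*

*(d) $F(0)$ is a nonzero vector in $E$, and its direction $\theta_0$ satisfies $|G(\theta_0)-\theta_*|\le\varepsilon/2$.*

*Proof.* See Appendix C.

### 4.4 Universality of the Trained Network

**Theorem 1.** *Fix a depth $L\ge2$, an odd $C^1$ vector field $V$ on $\mathbb S$, a point $\theta_*\in\mathbb S$ and $0<\varepsilon<1/4$. For every sufficiently large $\alpha$, there are $\lambda,\tau,\omega\in(0,\varepsilon)$ and $n_*$ with the following property.*

*Let $n\ge n_*$, $d\ge n+2m$ and $r=\alpha n\sqrt d$, and let $e_1,\dots,e_n\in\mathbb R^d$ be orthonormal. There are linearly independent examples $x_i$ of norm $r$ with $|x_i-re_i|\le\varepsilon r$, and an isometric copy of $E$ in $\mathbb R^d$, for which statements 1–4 hold together with probability at least $1-\varepsilon$ over $f_0$. Here*

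$$\theta(x)=\frac{P_Ex}{|P_Ex|},\qquad \mathcal U=\Big\{x:\ \tfrac12\lambda r\le|x|\le2\lambda r,\ \ |x-P_Ex|\le\omega|P_Ex|\Big\}.$$

1. ***Every example is stored.*** *We have $\|K/\Delta(s)-I\|\le\varepsilon$ and $\|J(x_i)-x_ix_i^T/(2r^2)\|\le\varepsilon$ for all $i$.*

2. ***The network follows $V$.*** *It maps $\mathcal U$ into the interior of $\mathcal U$, and on $\mathcal U$*
$$f(x)=\lambda r\big(\theta(x)+h_1(x)\big),\qquad \theta(f(x))=\theta(x)+\tau\big(V(\theta(x))+h_2(x)\big),\tag{4}$$
*with $\|h_1\|_{\mathcal U},\|h_2\|_{\mathcal U}\le\varepsilon$.*

3. ***Most inputs are captured.*** *All but an $\varepsilon$ fraction of the sphere $|x|=r$ satisfies $f^2(x)\in\mathcal U$ and $|\theta(f^2(x))-\theta_*|\le\varepsilon$.*

4. ***Most noisy cues are captured.*** *For every $i$ and every $R\in[\varepsilon r,r/\varepsilon]$, the orbits of all but an $\varepsilon$ fraction of the sphere $|x-x_i|=R$ enter $\mathcal U$.*

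*Proof.* See Appendix D.

Statement 1 says that the large-norm conclusions of Jiang & Pehlevan hold to accuracy $\varepsilon$. The scale $n\sqrt d$ is the one at which the diagonal of $K$, about $\kappa r/\sqrt d$, overtakes the off-diagonal part, whose norm is of order $n$.

**Remark 2.** Random data can be perturbed in the same way. If $d\ge Cn/\varepsilon^2$, a matrix of $n$ independent uniform unit vectors has all singular values in $[1-\varepsilon,1+\varepsilon]$ with probability tending to one (Vershynin, 2012, Theorem 5.58). Its columns are then within $\varepsilon$ of the orthonormal columns of its polar factor. Relative perturbations of size $2\varepsilon$ therefore suffice.

### 4.5 Rotation and Chaos

**Corollary 1.** *For every $L\ge2$ and $0<\varepsilon<1/4$, there is a training set such that, with probability at least $1-\varepsilon$, statement 1 holds, $f$ has no energy function, and none of the captured orbits in statements 3 and 4 converges.*

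**Corollary 2.** *For every $L\ge2$ and $0<\varepsilon<1/4$, there is a training set such that, with probability at least $1-\varepsilon$, statement 1 holds and all but an $\varepsilon$ fraction of the sphere $|x|=r$ has a bounded, nonconvergent orbit with*

$$\liminf_{k\to\infty}\frac1k\log\|Df^k(f^2(x))\|>0.$$

*Proof.* See Appendix E.

The proofs use only an upper bound on $f_0$, so they also apply when $f_0=0$. The chaos is created by training.

## 5. Conclusion

The large-norm Jacobian bound for sigmoid autoencoders is compatible with every smooth flow on a region that captures most inputs. It therefore implies neither retrieval from noise of a fixed relative size, nor convergence, nor the existence of an energy. This remains true if the examples are required to be nearly orthogonal.

Our result is a worst-case statement about the infinite-width model. The implanted flow is slow, the number of examples grows in proportion to $r/\sqrt d$, and we give no numerical bound on $n_*$. We have not addressed the limit $r\to\infty$ with the directions of the examples held fixed, or how often natural data produce recurrent motion.

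## A. Proofs for Section 4.1

### A.1 Proof of Lemma 1

**Two layers.** Let $p_\rho$ and $\Phi_\rho$ be the density and distribution function of a pair of standard Gaussians with correlation $\rho$. Let $\Lambda,\Lambda'$ be independent with distribution function $\sigma$. They are symmetric and integrable. Fubini's theorem and a change of variables give

$$\Sigma^{(2)}=\mathbb E\,\Phi_\rho(\Lambda/a,\Lambda'/b),\qquad \Theta^{(1)}\dot\Sigma^{(2)}=\rho\,\mathbb E\,p_\rho(\Lambda/a,\Lambda'/b).$$

For $\rho$ in a compact subset of $(-1,1)$, both $\Phi_\rho$ and $p_\rho$ have bounded derivatives up to order two in all three variables. Hence both expressions converge in the sense of (b). Their limits are

$$c_2(\rho)=\frac14+\frac{\arcsin\rho}{2\pi}\qquad\text{and}\qquad\frac{\rho}{2\pi\sqrt{1-\rho^2}},$$

and their sum $\psi^{(2)}$ satisfies (c).

Let $g$ be an independent standard Gaussian, with density $\phi$. The diagonal of $\Sigma^{(2)}$ is $q(a)=\Pr(g>\max(\Lambda,\Lambda')/a)$. Thus $q(a)\to1/2$ and $q'(a)=O(a^{-2})$. The diagonal of $\Theta^{(2)}$ is

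$$q(a)+a\int\sigma'(u)^2\phi(u/a)\,du.$$

Dominated convergence gives (a), with $\kappa=\phi(0)\int\sigma'^2$.

**More layers.** If $w$ is smooth with bounded derivatives and $Z\sim N(0,C)$, then $C\mapsto\mathbb Ew(Z)$ is $C^1$ on the positive semidefinite cone, with derivative $\frac12\mathbb E\nabla^2w(Z)$. This is the Gaussian interpolation formula. The kernel recursion therefore gives

$$\Theta=A_1(C)\,\Theta^{(2)}+A_0(C),$$

where $C$ is the $2\times2$ matrix of $\Sigma^{(2)}$ at $x,x'$, the functions $A_0,A_1$ are $C^1$, and $A_1>0$. The chain rule and $q'(a)=O(a^{-2})$ give (a) and (b).

In the limit, $C$ has diagonal $1/2$ and off-diagonal entry $c_2(\rho)$, whose coefficients are nonnegative and sum to $1/2$. For a Gaussian pair with equal variances and bounded $w$, the Hermite expansion writes $\mathbb Ew(Z_1)w(Z_2)$ as a power series in the correlation with summable nonnegative coefficients. By induction over layers, the limits of $A_0,A_1$ are power series in $\rho$ with nonnegative coefficients. That of $A_1$ has a positive constant term. So $\psi=A_1\psi^{(2)}+A_0$ satisfies (c). ∎

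### A.2 Proof of Lemma 2

Use the variable $\xi=x/\sqrt d$, and let $g_\ell(\xi)$ be a scalar field with covariance $\Sigma^{(\ell)}$. The fields $g_{\ell+1}$ and $\sigma(g_\ell)$ have the same second-moment kernel, so their derivatives have the same $L^2$ norms. By the chain rule, Gaussian moment bounds and induction, every derivative of positive order of $g_L$ in unit directions is bounded in $L^2$, uniformly in $\xi$ and $d$. In particular, $f_0$ has a smooth version.

Since $\sigma'\le1/4$, for a unit vector $v$ and $w\sim N(0,I_d)$ we also have

$$\mathbb E(\partial_vg_L(\xi))^2\le\mathbb E\,\sigma'(w\cdot\xi)^2(w\cdot v)^2\le\int\sigma'(|\xi|u)^2(1+u^2)\phi(u)\,du\le\frac C{|\xi|}.$$

Consider $Z(\xi,u,v)=\sqrt d\,u^TDf_0(\sqrt d\,\xi)v$ for unit vectors $u,v$ and $cs\le|\xi|\le s/c$. This centered Gaussian process has variance at most $C/s$, and is $C$-Lipschitz in its indices as a map into $L^2$. Its covering number $\mathcal N(\epsilon)$ in the $L^2$ metric is thus at most $(Cs/\epsilon)^{3d}$, and equals one for $\epsilon>C/\sqrt s$. Dudley's inequality $\mathbb E\sup Z\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$ (Vershynin, 2018, Theorem 8.1.3) gives

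$$\mathbb E\sup_A\|Df_0\|\le C\int_0^{C/\sqrt s}\sqrt{\log(Cs/\epsilon)}\,d\epsilon\le C\sqrt{(\log s)/s}.$$

Finally, $\mathbb E|f_0(x)|/r\le1/s$ at any fixed point, and any two points of $A$ are joined within $A$ by a path of length at most $Cr$. Integrating the derivative bounds $\sup_A|f_0|/r$. ∎

## B. Proofs for Section 4.2

**Proof of Proposition 1.** Write $X=r(Y+N)$ with $Y=[y_1,\dots,y_n]$. Then $\|Y\|\le\sqrt n/4$ and $\|N\|\le1$. Since $s=n/(\kappa\eta)\to\infty$, Lemma 2 gives $\max_i|f_0(x_i)|=o(r)$. Hence, in operator norm,

$$X-f_0(X)=r\big(Y+o(\sqrt n)\big).\tag{5}$$

**The kernel matrix.** For $i\ne j$ we have $\cos(x_i,x_j)=y_i\cdot y_j$. Let $\Psi_{ij}=\psi(y_i\cdot y_j)$ for all $i,j$. This matrix has norm at most $Mn$. It is positive semidefinite by Lemma 1(c) and the Schur product theorem. Lemma 1 gives $\Delta=\Delta(s)=(1+o(1))n/\eta$ and $K=\Delta I+\Psi+o(n)$. This proves the first bound in (a), and shows that

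$$nK^{-1}=A_n+o(1),\qquad A_n=\eta(I+\eta\Psi/n)^{-1},\qquad\|A_n\|\le\eta.\tag{6}$$

**Away from the examples.** Let $x\in\mathcal G_c$ and $v=x/|x|$. The vector of cosines with the examples is $Y^Tv+N^Tv$, and $|N^Tv|\le1$. Both $\psi$ and $\psi'$ are Lipschitz on $[-1+c,1-c]$. By Lemma 1(b), the vectors $k_x$ and $(\partial_\rho\Theta(x_i,x))_i$ are therefore within $o(\sqrt n)$ of $\psi(Y^Tv)$ and $\psi'(Y^Tv)$, where the functions act entrywise. Moreover,

$$|x|\,Dk_x=\operatorname{diag}(\partial_\rho\Theta)(Y+N)^T(I-vv^T)+(b\,\partial_b\Theta)\,v^T.$$

The last term has norm $o(\sqrt n)$, and the term containing $N$ has norm $O(1)$. Replacing $\partial_\rho\Theta$ by $\psi'(Y^Tv)$ in the remaining term costs $o(\sqrt n)$ in Frobenius norm, since $|y_i|\le1/4$. Thus

$$\big\|k_x-\psi(Y^Tx/|x|)\big\|_{\mathcal G_c}=o(\sqrt n),$$

and both maps have $\|\cdot\|_{\mathcal G_c}$ norm $O(\sqrt n)$. Combining this with (1), (5), (6) and Lemma 2 gives

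$$\|f/r-F_n\circ y\|_{\mathcal G_c}=o(1),\qquad F_n(y)=n^{-1}YA_n\psi(Y^Ty).$$

Expanding $A_n$ shows that $F_n$ is the series (2) for the empirical measure of $y_1,\dots,y_n$. Each term and its derivative converge pointwise by weak convergence. They converge uniformly on the unit ball because second derivatives are bounded. The terms are geometrically dominated, so $F_n\to F$ in $C^1$. This proves (b).

**At an example.** Put $u_i=x_i/r$. At $x=x_i$, the preceding estimate applies to all rows of $Dk_x$ except row $i$. These rows form a matrix of norm at most $(M/4+o(1))\sqrt n/r$. By (5) and (6), their contribution to $J(x_i)$ has norm at most $\eta M/16+o(1)$.

By symmetry of the kernel, row $i$ is half the gradient of $x\mapsto\Theta(x,x)$, namely $s\Delta'(s)u_i^T/(2r)$. Let $\mathbf 1_i$ be the $i$-th coordinate vector of $\mathbb R^n$. Then

$$\Delta K^{-1}\mathbf 1_i=\mathbf 1_i-K^{-1}(K-\Delta I)\mathbf 1_i,$$

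and the last term has norm at most $(\eta M+o(1))/\sqrt n$. So row $i$ contributes

$$\frac{s\Delta'(s)}{2\Delta(s)}(u_i+w_i)u_i^T,\qquad |w_i|\le\eta M/4+o(1).$$

Since $s\Delta'(s)/\Delta(s)\to1$ and $\max_i\|Df_0(x_i)\|=o(1)$, the second bound in (a) follows. All errors are uniform in $i$ and $d$. ∎

## C. Proofs for Section 4.3

Let $z,z'$ be independent and uniform on the shell $\{1/2\le|z|\le1\}\subset E$. Write $\mathbb Ezz^T=m_2I$, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\Pi_\theta=I-\theta\theta^T$.

### C.1 Choosing the Covariance

**Lemma 3.** *Let $W:E\to E$ be a homogeneous polynomial map of odd degree $p\ge3$. There are $\gamma>0$ and an even polynomial $Q(z)$, whose values on the shell are positive definite symmetric matrices, such that*

$$\Gamma_t(\theta)=\mathbb E\big[\psi(tz\cdot\theta)\,\psi''(t^2z\cdot z')\,\langle Q(z),Q(z')\rangle\,tz'\big]$$

*satisfies, in $C^1(\mathbb S)$ as $t\to0$,*

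$$\Pi_\theta\Gamma_t(\theta)=6\gamma\psi_3\psi_p\,t^{p+3}\big(\Pi_\theta W(\theta)+O(t^2)\big).$$

*Proof.* Monomials are linearly independent in $L^2$ of the shell. So any finite list of moments $\mathbb E[B(z)z^{\mathbf k}]$ can be prescribed by a polynomial $B$. For each $l\le m$, choose $B_l$ orthogonal to all polynomials of degree at most $p$, with

$$\mathbb E\big[B_l(z)(z\cdot y)^{p+1}\big]=(p+1)\int_0^{y_l}W_l(y_1,\dots,u,\dots,y_m)\,du,$$

where $u$ occupies coordinate $l$. This is possible because the right side is homogeneous of degree $p+1$. Taking the even part of $B_l$ preserves these conditions. Put $B=\operatorname{diag}(B_1,\dots,B_m)$. Differentiation in $y_l$ gives

$$\mathbb E\big[B(z)z\,(z\cdot y)^p\big]=W(y).\tag{7}$$

Put $Q_0(z)=I+zz^T$, and define a linear map on symmetric matrices by

$$\mathcal L(S)=\mathbb E\big[z'z'^T\langle S,Q_0(z')\rangle\big].$$

It is invertible, since $\langle\mathcal L(S),S\rangle=m_2(\operatorname{tr}S)^2+\mathbb E(z'^TSz')^2>0$ for $S\ne0$. Set $S(z)=\mathcal L^{-1}(B(z))$ and $Q=Q_0+\gamma S$, with $\gamma>0$ small enough for positive definiteness. The entries of $S$ are even and orthogonal to all polynomials of degree at most $p$.

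For small $t$ we have an expansion, absolutely convergent in $C^1(\mathbb S)$:

$$\Gamma_t(\theta)=\sum_{i,j\ge0}(j+1)(j+2)\psi_i\psi_{j+2}\,t^{i+2j+1}\,\mathbb E\big[(z\cdot\theta)^i(z\cdot z')^j\langle Q(z),Q(z')\rangle z'\big].$$

The symmetries $z'\mapsto-z'$ and $z\mapsto-z$ show that only odd $i,j$ contribute. Split $\langle Q(z),Q(z')\rangle$ into three parts.

- The part $\langle Q_0(z),Q_0(z')\rangle$ gives an $O(m)$-equivariant map. Its value at $\theta$ is parallel to $\theta$, so $\Pi_\theta$ removes it.
- The part $\gamma\langle Q(z),S(z')\rangle$ contributes only when $j\ge p$. It is $O(t^{2p+2})$, hence $O(t^{p+5})$.
- The part $\gamma\langle S(z),Q_0(z')\rangle$ contributes only when $i+j\ge p+1$. Apart from $(i,j)=(p,1)$, these terms sum to $O(t^{p+5})$.

The remaining term is $6\gamma\psi_3\psi_pt^{p+3}\,\mathbb E[(z\cdot\theta)^p\mathcal L(S(z))z]$. By (7), the expectation equals $W(\theta)$. ∎

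### C.2 Proof of Proposition 2

Extend $-V$ to a $C^1$ map on $E$, approximate it in $C^1$ on the unit ball by a polynomial, and take the odd part. Multiplying its homogeneous components by powers of $|y|^2$ does not change it on $\mathbb S$. We obtain a homogeneous $W$ of odd degree $p\ge3$ such that $\Pi_\theta W(\theta)+V(\theta)$ has norm at most $\varepsilon/8$, in the norm used in (c). Take $Q,\gamma$ from Lemma 3.

Let $\zeta$ be uniform on $\{\pm1\}^m$ and independent of $z$. Let $\nu$ be the law of

$$\xi=(tz+\beta\theta_*,\ \delta w),\qquad w=Q(z)^{1/2}\zeta.$$

We choose $t,\eta,\delta,\beta>0$ in this order, each sufficiently small in terms of its predecessors. The support condition then holds. Subscripts on $O(\cdot)$ show dependence on these parameters.

Derivatives of order $\ell$ of the $j$-th term of (2), with respect to $(y,\delta,\beta)$, are bounded by $C_\ell j^\ell(\eta M)^j$. We may therefore differentiate termwise. The terms with $j\ge j_0$ sum to $O(\eta^{j_0})$, together with any fixed number of derivatives.

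**Part (a).** The symmetry $\zeta\mapsto-\zeta$ shows that $\nu$ is invariant under reflection of $H$. Hence $F$ commutes with this reflection.

**Part (b).** Put $\lambda=\eta t^2\psi_1m_2$. At $\delta=\beta=0$, the derivative of the first term of (2) is $\eta t^2\,\mathbb E[\psi'(tz\cdot y_E)zz^T]$. Consequently,

$$\|DF-\lambda P_E\|/\lambda\le O(t)+O_t(\eta)+O_{t,\eta}(\delta+\beta).$$

At $\beta=0$, the measure $\nu$ is also invariant under reflection of $E$, because $Q$ is even. Then $F_E(0,y_H)=0$. So $F_E(0,y_H)=O(\beta)$ in general, and (b) follows.

**Part (c).** First let $\beta=0$. At $\delta=0$, equivariance gives $F(\theta)=\mu\theta$ on $\mathbb S$ for a constant $\mu$, which is positive by (b).

For $\theta\in\mathbb S$, the value $F_E(\theta)$ depends on $\delta$ only through the factors

$$\psi(t^2z_l\cdot z_{l+1}+\delta^2w_l\cdot w_{l+1}).$$

Given all the $z$'s, the product $w_l\cdot w_{l+1}$ has mean zero and second moment $\langle Q(z_l),Q(z_{l+1})\rangle$. The coefficient of $\delta^2$ therefore vanishes. To the coefficient of $\delta^4$, the term $j=1$ contributes nothing and the term $j=2$ contributes $-\eta^2\Gamma_t/2$. Thus, in $C^1(\mathbb S)$,

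$$F_E(\theta)=\mu\theta+\delta^4\Big(-\tfrac12\eta^2\Gamma_t(\theta)+O(\eta^3)\Big)+O(\delta^6).$$

The derivative of $u\mapsto u/|u|$ at $\mu\theta$ is $\Pi_\theta/\mu$. Put

$$\tau=3\gamma\psi_3\psi_p\,t^{p+3}\eta^2\delta^4/\mu,$$

which is positive by Lemma 1(c). Lemma 3 now gives, in $C^1(\mathbb S)$,

$$G(\theta)=\theta+\tau\Big(-\Pi_\theta W(\theta)+O(t^2)+O_t(\eta)+O_{t,\eta}(\delta^2)\Big).$$

Choose $t,\eta,\delta$ so that the three errors total at most $\varepsilon/8$. With $\tau$ fixed, (c) persists for small $\beta>0$ by continuity.

**Part (d).** By (a), $F(0)\in E$. At $\beta=0$ we have $F(0)=0$ and $\partial_\beta F(0)=\eta\psi_0\theta_*+O(\eta^2)$. For small $\eta$ and $\beta$, it follows that $F(0)\ne0$ and $|\theta_0-\theta_*|\le\varepsilon/4$. Our choice of $\delta$ can also ensure $\tau(1+\sup|V|)\le\varepsilon/4$. Then (c) gives (d). ∎

## D. Proofs for Section 4.4

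**Proof of Theorem 1.** Put $\eta=1/(\kappa\alpha)$, with $\alpha$ large enough that Proposition 2 applies and $\eta M\le\varepsilon/2$. Use the resulting $\nu$ in (3). The examples are linearly independent, since their projections onto $\mathcal Y^\perp$ are nonzero and orthogonal. Also $|x_i-re_i|\le2|y_i|r\le\varepsilon r$.

We fix $\omega$ below, independently of $n$ and $d$. Apply Proposition 1 with

$$c=\min\{\lambda\varepsilon t/20,\ |F(0)|/2,\ \varepsilon^2/4\},$$

and work on an event of probability tending to one on which its errors tend to zero. Statement 1 follows from Proposition 1(a).

**An invariant region.** By Proposition 2(a,b), whenever $|y|\le1$ and $|y_E|\ge\varepsilon t/10$,

$$|F_E(y)-\lambda y_E|\le\tfrac14\varepsilon\lambda|y_E|,\qquad |F_H(y)|\le\tfrac18\varepsilon\lambda|y_H|.\tag{8}$$

Let $a(x)=|x-P_Ex|/|P_Ex|$. For $y=y(x)$, we have $y_E=\theta(x)/\sqrt{1+a(x)^2}$ and $|y_H|\le a(x)|y_E|$. Define

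$$\Omega=\{x\in\mathcal G_c:\ |y_E(x)|\ge\varepsilon t/10\}.$$

The last condition has the form $a(x)\le a_0$, with $a_0>1$. On $\mathcal U$, all cosines with the examples are at most $\varepsilon/2+\omega<1/2$ in absolute value. Hence $\mathcal U\subset\Omega$.

For $x\in\Omega$, Proposition 1(b) gives $f(x)/r=F(y(x))+o(1)$. By (8), for large $n$,

$$cr\le|f(x)|\le r,\qquad a(f(x))\le a(x)/3+\omega/3.\tag{9}$$

The direction of $f(x)$ is within $o(1)$ of $\mathcal Y$, so its cosines with the examples are at most $\varepsilon/2+o(1)$ in absolute value. Therefore $f(\Omega)\subset\Omega$.

If also $a(x)\le\omega$, then (8) and (9) give $\lambda r/2<|f(x)|<2\lambda r$ and $a(f(x))<\omega$. Thus $f$ maps $\mathcal U$ into its interior. Iterating (9) shows that every orbit starting in $\Omega$ enters $\mathcal U$.

**Statement 2.** On $\mathcal U$ we have $|y_H|\le\omega$, $|x|\,\|Dy\|\le1$ and $\|y_E-\theta\|_{\mathcal U}=O(\omega)$, with absolute constants. Proposition 2(b), (8) and Proposition 1(b) give

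$$\|f/(\lambda r)-\theta\|_{\mathcal U}\le3\varepsilon/8+O(\omega)+o(1).$$

The map $G$ is smooth near $\mathbb S$ and even in $y_H$. Its derivative in the $H$-directions is therefore $O(|y_H|)$. The chain rule yields $\|G\circ y-G\circ\theta\|_{\mathcal U}\le C_F\omega$, where $C_F$ depends only on $F$. Proposition 1(b) also gives $\|\theta\circ f-G\circ y\|_{\mathcal U}=o(1)$. Defining $h_2$ by (4) and using Proposition 2(c), we obtain

$$\|h_2\|_{\mathcal U}\le\sqrt{1+\omega^2}\,\varepsilon/2+C_F\omega/\tau+o(1).$$

Choose $\omega$ small, and then $n$ large. Both error bounds in (4) follow.

**Statement 3.** Let $v$ be a uniform unit vector in $\mathbb R^d$. Then

$$\mathbb E|Pv|^2=2m/d,\qquad\Pr\big(\max_j|v\cdot x_j|>ur\big)\le2ne^{-du^2/2}.$$

Since $d\ge n$, there is a set of directions of measure $1-o(1)$ on which both $|Pv|$ and $\max_j|v\cdot x_j|/r$ are uniformly $o(1)$. For such $v$, we have $rv\in\mathcal G_c$ and $f(rv)/r=F(0)+o(1)$. This image lies in $\Omega$, so $f^2(rv)/r=F(\theta_0)+o(1)$. Now (8) and Proposition 2(d) give statement 3.

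**Statement 4.** For the same directions, let $x=x_i+Rv$ with $\varepsilon r\le R\le r/\varepsilon$. Uniformly in $i$ and $R$, we have $|x|=\sqrt{r^2+R^2}+o(r)$ and

$$\max_j|\cos(x,x_j)|\le(1+\varepsilon^2)^{-1/2}+o(1),\qquad |y_E(x)|\ge\frac{t/4}{\sqrt{1+\varepsilon^{-2}}}-o(1).$$

For large $n$, the first bound is below $1-c$ and the second exceeds $\varepsilon t/10$. Hence $x\in\Omega$, and its orbit enters $\mathcal U$. ∎

## E. Proofs for Section 4.5

**Proof of Corollary 1.** Take $m=2$ and $V(\theta_1,\theta_2)=(-\theta_2,\theta_1)$. By (4), $|\theta(f(x))-\theta(x)|\ge(1-\varepsilon)\tau$ on $\mathcal U$, so no orbit that enters $\mathcal U$ converges. An energy function would attain its minimum over the compact set $\mathcal U$ at some $x$. Its value at $f(x)\in\mathcal U$ would be smaller, a contradiction. ∎

**Proof of Corollary 2.** It suffices to treat small $\varepsilon$.

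*The flow.* Let $\mathcal M$ be the mapping torus of the toral automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, with its suspension flow. Let $\chi>1$ be the expanding eigenvalue, $u$ the unstable linear coordinate, and $q\in[0,1]$ the suspension coordinate. The form $\vartheta=\chi^q\,du$ is well defined on $\mathcal M$.

Embed $\mathcal M$ in an open hemisphere of $\mathbb S$, with $m=8$. Identify a tubular neighborhood with a disc bundle in the normal bundle. On it, let $V$ be the horizontal lift of the suspension field for the normal connection, minus the radial field of the fibers. Cut $V$ off and extend it by oddness. Pull $\vartheta$ back to the tube. Near $\mathcal M$, the flow $\varphi_T$ of $V$ satisfies $\varphi_T^*\vartheta=\chi^T\vartheta$ for $T\ge0$.

On $\mathcal M$, the stable, flow and normal components of a tangent vector $w$ stay bounded in forward time. Hence $|D\varphi_Tw|\le C(\chi^T|\vartheta(w)|+|w|)$ for a constant $C$. Enlarge $C$ so that the cones

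$$\mathcal C=\{w:\ |w|\le3C|\vartheta(w)|\}$$

have nonempty interior, and fix $T$ with $\chi^T\ge\max(3C,4)$. On $\mathcal M$, every $w\in\mathcal C$ then has an image $w'=D\varphi_Tw$ with $|w'|\le2C|\vartheta(w')|$. By continuity, there is a thin closed tube $\mathcal T$, on which $V$ has no zeros, such that

$$\varphi_T(\mathcal T)\subset\operatorname{int}\mathcal T,\qquad |w'|\le\tfrac52C|\vartheta(w')|,\qquad|\vartheta(w')|\ge4|\vartheta(w)|\quad(w\in\mathcal C).\tag{10}$$

*The network.* Apply Theorem 1 with this $V$ and with $\theta_*\in\mathcal M$. For a vector $v$ at $x\in\mathcal U$, put $w=D\theta(x)v$, and call $v$ *admissible* if $|v|/|x|\le4|w|$. Every tangent vector $w$ of $\mathbb S$ at $\theta(x)$ has the admissible lift $|P_Ex|\,w$. Let $v$ be admissible, and put $v^+=J(x)v$ and $w^+=D\theta(f(x))v^+$. Differentiating (4) gives

$$|v^+|/|f(x)|\le2(1+4\varepsilon)|w|,\qquad |w^+-w-\tau DV(\theta(x))w|\le4\varepsilon\tau|w|.$$

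So admissibility is preserved when $\varepsilon$ is small.

Along an orbit, $(\theta,w)$ thus follows the Euler scheme for $V$ and its variational equation, with step $\tau\le\varepsilon$ and errors per step of $O(\varepsilon\tau)$ and $O(\varepsilon\tau|w|)$ respectively. Put $k_0=\lceil T/\tau\rceil$. By the discrete Gronwall inequality, after $k_0$ steps the pair differs from $(\varphi_T(\theta),D\varphi_Tw)$ by $O(\varepsilon)$ and $O(\varepsilon|w|)$. The constants depend only on $V$ and $T$.

For small $\varepsilon$, (10) now shows that each block of $k_0$ steps returns $\theta$ to $\mathcal T$, returns $w$ to $\mathcal C$, and at least doubles $|\vartheta(w)|$. Hence $\|Df^{jk_0}(x)\|\ge c'2^j$ for some $c'>0$, for all $j$ and all $x\in\mathcal U$ with $\theta(x)\in\mathcal T$. Since $J$ is bounded on $\mathcal U$,

$$\liminf_{k\to\infty}k^{-1}\log\|Df^k(x)\|\ge(\log2)/k_0.$$

These orbits stay in $\mathcal U$. By (4) they do not converge, provided $\varepsilon<\min_{\mathcal T}|V|$. By statement 3, all but an $\varepsilon$ fraction of the sphere $|x|=r$ reaches such a point in two steps. ∎
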